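# Testing for zero mean faster than the Gaussian rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y_i=F(i/n)+\varepsilon_i$. We test $F=0$ at a level that holds for every $n$ whenever the errors are independent and each is either symmetric, or centered with variance at most a given $B^2$. Power is studied for $F$ in a Hölder ball of smoothness $s$ and i.i.d. centered errors of variance below $B^2$, whose density has squared Hellinger modulus of order $|u|^\gamma$, $0<\gamma\le2$. Gaussian errors have $\gamma=2$; uniform and exponential errors have $\gamma=1$. For a known density we prove that the minimax rate of testing in $L_2$ is
$$n^{-\min\{s,\ 2s/((2+\gamma)s+1),\ 1/2\}}.$$
The usual rate $n^{-2s/(4s+1)}$ can therefore be improved by a power of $n$, even to $n^{-1/2}$, without restricting the null hypothesis. For an unknown density with bounded support, a fourth exponent $(4+\gamma)s/((1+\gamma)(4s+1))$ enters the minimum. One test, which uses neither $s$ nor the density, attains the latter rates up to a power of $\log\log n$. It attains the former up to a power of $\log n$ if the density has a jump or power singularity of order $\gamma$. For an unknown density, our upper bounds lose an arbitrarily small power of $n$ on the boundary of the $n^{-1/2}$ regime.

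*Key words:* adaptive test, minimax hypothesis testing, irregular errors, asymmetric errors, Hellinger distance.

*Mathematics Subject Classification:* 62G10, 62G08, 62C20.

## 1. Introduction

Let $y=f+\varepsilon\in\mathbb R^n$ have independent components, with $f_i=F(i/n)$ for an unknown function $F$. We want to test that $F$ vanishes, at a level that holds for each $n$ under almost no condition on the errors. Each $\varepsilon_i$ may have any symmetric law, or any centered law with variance at most a given number $B^2$. Some bound of this kind is unavoidable for asymmetric errors (Bahadur and Savage, 1956). We ask how small a signal such a test can detect.

Durot and Rozenholc (2006) built a nonasymptotic test for symmetric errors by flipping signs. Under moment conditions it detects functions of Hölder smoothness $s>1/4$ at the rate $n^{-2s/(4s+1)}$, up to a power of $\log\log n$. They examined asymmetric errors by simulation, and left open the optimal rate for $s\le1/4$.

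This rate is the standard benchmark; see Ingster (1993), Spokoiny (1996), Horowitz and Spokoiny (2001), Guerre and Lavergne (2002), Baraud *et al.* (2003) and Gayraud and Pouet (2005). Its analogues play the same role in Lundborg *et al.* (2024) and Sang *et al.* (2026). It is a worst case over the error law, reached at Gaussian errors. The lower bounds do not say what is possible for a given law, such as the Pareto law in the simulations of Durot and Rozenholc.

Jumps and other singularities of the error density are known to speed up estimation (Ibragimov and Has'minskii, 1981; Jirak *et al.*, 2014). There the model ties $F$ to the position of the singularity. Similarly, the signed rank tests of Rohde (2008) profit from non-Gaussian errors by assuming symmetry. Our null hypothesis contains no such link, since the endpoint of a centered error can vary with $i$ while its mean stays zero. One might conclude that a valid test cannot profit from a singularity. As far as rates are concerned, this is true for constant alternatives. We show that it is false for nonparametric ones.

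Suppose that under the alternative the errors are i.i.d., and that the squared Hellinger distance between their density and its translate by $u$ is of order $|u|^\gamma$. We find the minimax rate for a known density (Theorem 3). For an unknown density with bounded support we find the minimax exponent, and the exact order off one boundary curve (Theorem 4). Both rates improve polynomially on the benchmark whenever $\gamma<2$ and $s>1/4$. For instance, with a known uniform error law, Lipschitz signals are detected at the rate $n^{-1/2}$ instead of $n^{-2/5}$. Theorem 5 gives an adaptive test.

Our tests learn a direction from part of the sample and test the mean of the other part along it. This device goes back to Cox (1975). The closest uses of it are those of Kim and Ramdas (2024) and Lundborg *et al.* (2024), and related cross-products occur in weak instrument testing (Lim *et al.*, 2024). Smoothed scores are used by Stone (1975) and Gupta *et al.* (2022). The contribution here is to learn the direction from the singularity, and to prove that this gives the optimal rates.

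Section 2 defines the tests and bounds their level, and Section 3 specifies the adaptive test. Section 4 gives a nonasymptotic power bound. The rates are stated in Section 5, and Section 6 contains the proofs.

## 2. The Testing Procedure

Fix $\alpha\in(0,1)$ and $B>0$. Let $\mathcal N$ be the set of laws of $y$ with independent components, each of which is symmetric about zero or is centered with variance at most $B^2$. A test, possibly randomized, has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every law in $\mathcal N$.

**Notation.**

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean product and norm. The product $u\times v$ and the vector $\psi(y)$ are formed componentwise. The indicator of a set $I$ is $\mathbf 1_I$, and $\mathbf 1=(1,\dots,1)^T$.
- $w$ is a vector of independent fair signs, independent of $y$.
- $\mathcal E$ is the set of even indices. For $m\le|\mathcal E|$, cut $\mathcal E$ from left to right into cells of $m$ elements, the last cell having between $m$ and $2m-1$.
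- $\Pi_m$ is the orthogonal projector onto the vectors that vanish off $\mathcal E$, are constant on the cells and sum to zero.

The heuristics are simplest for uniform errors. A signal of height $\rho$ keeps its sign over blocks of about $m=n\rho^{1/s}$ observations. In a fraction $m\rho$ of the blocks, some observation leaves the support of the noise and reveals this sign. That alone is no evidence against $\mathcal N$, but it tells us with which sign to add up the other observations of the block. The resulting sum detects the signal when $n\rho^2\min(1,m\rho)$ is large.

To make this precise, let a set $\mathcal T$ of indices be chosen with auxiliary randomness independent of $y$. A *direction* is a vector $g$ that vanishes off $\mathcal T$ and is a function of the auxiliary randomness and of $(y_i)_{i\notin\mathcal T}$. A *multi-test* consists of finitely many directions $g$, each with its own set $\mathcal T$ and a nonrandom weight $\alpha_g>0$. It rejects if one of them satisfies
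$$\langle g,y\rangle>x\|g\times y\|+2(x+1)B\|g\|,\qquad x=\sqrt{2\log(2/\alpha_g)}.\tag{1}$$

**Theorem 1.** *A multi-test whose weights sum to at most $\alpha$ has level $\alpha$.*

All our multi-tests contain the following *basic directions*: $\pm\mathbf 1_{\mathcal E}$, each with weight $\alpha/8$, and $\pm\mathbf 1_I$ for every run $I$ of consecutive indices, each with weight $\alpha/(8n^2)$. Their total weight is at most $\alpha/2$.

A *score* is a function $\psi:\mathbb R\to\mathbb R$ that may depend on the odd observations. It defines the direction
$$g(m,\psi)=(\mathbf 1-w)\times\Pi_m\big((\mathbf 1+w)\times\psi(y)\big),\tag{2}$$
with $\mathcal T=\{i\in\mathcal E:w_i=-1\}$.

**Remark.** The level does not depend on the scores. A score designed for a wrong error law can only cost power.

## 3. Practical Implementation

Let $k(z)=e^{-z}/(1+e^{-z})^2$ and $k_\tau=\tau^{-1}k(\cdot/\tau)$. This kernel satisfies $|k'|\le k$, $|k''|\le k$ and $|k'''|\le2k$. Let $\hat p_\tau$ be the average of $k_\tau(\cdot-y_i)$ over odd $i$. For an interval $S$, put
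$$\hat\Psi_\tau=\tau^2\hat p_\tau''/\hat p_\tau,\qquad \hat\psi_{\tau,S}=\big((\hat\Psi_\tau\mathbf 1_S)*k_\tau\big)'.\tag{3}$$
We use (3) in place of the usual score $-\hat p_\tau'/\hat p_\tau$ because its response to a large shift can be bounded linearly (Lemma 3).

From now on $m$ ranges over the powers of two in $[1,|\mathcal E|]$, and $\tau$ over those in $[n^{-1/2},1]$, unless stated otherwise. The *adaptive test* $\varphi^*$ consists of the basic directions and three groups, each sharing the weight $\alpha/6$ equally:

1. all $g(m,\mathrm{id})$;
2. all $g(m,\hat\psi_{\tau,S})$ with $S=[-j,j]$ for an integer $1\le j\le\log n$;
3. all $g(m,\hat\psi_{\tau,S})$ with $S\subset[-\log n,\log n]$ having endpoints in $\tau\mathbb Z$.

This test depends only on $n$, $\alpha$ and $B$, and no quantile has to be simulated.

## 4. Power

The following bound involves no smoothness and no common error law.

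**Theorem 2.** *Let the errors be independent and centered with variances at most $B^2$, and let $\max_i|f_i|\le L$. Let $\psi$ be nonrandom, $\mu_i=E\psi(y_i)$ and $v_i=E\psi^2(y_i)$. Let $b$ and $v$ be numbers with $b^2\le v$ and $\sum_{i\in\mathcal E}v_i\le nv$. For every $\beta\in(0,1)$ there is $C=C(\beta,B,L)$ such that, for $x\ge1$, the direction $g(m,\psi)$ satisfies (1) with probability at least $1-\beta$ if*
$$\|\Pi_mf\|^2\ge C\Big\{\sum_{i\in\mathcal E}(\mu_i-b-f_i)^2+\frac{\|f\|^2}m+\max_{i\in\mathcal E}v_i+x^2+\Big(x+\frac{|\langle f,\mathbf 1_{\mathcal E}\rangle|}{\sqrt n}\Big)\sqrt{\frac{nv}m}\Big\}.\tag{4}$$

For $\psi=\mathrm{id}$, the last term is the familiar square root of the number of cells. The gain comes from scores with small $v$. These respond linearly only to small shifts, so the first term forces us to match the score to the height of the signal.

## 5. Rate of Testing

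Let $s,R,L>0$ and $d=\lceil s\rceil-1$. Let $\mathcal H$ be the set of functions on $[0,1]$ with
$$|F|\le L,\qquad |F^{(d)}(u)-F^{(d)}(u')|\le R|u-u'|^{s-d},$$
and put $\mathcal H(\rho)=\{F\in\mathcal H:\|f\|\ge\rho\sqrt n\}$.

Let $\mathcal P$ be a set of error laws. A sequence of tests *detects* $\rho_n$ over $\mathcal P$ if, for every $\beta>0$, there is $A$ such that for large $n$ the power is at least $1-\beta$ on $\mathcal H(A\rho_n)\times\mathcal P$. We call $\rho_n$ a *lower bound* if, for every $\beta>0$, there is $a>0$ such that for large $n$ every test of level $\alpha$ has power at most $\alpha+\beta$ somewhere on $\mathcal H(a\rho_n)\times\mathcal P$. A lower bound detected by tests of level $\alpha$ is the *rate of testing*. The level always refers to the whole of $\mathcal N$.

A *density of order* $\gamma\in(0,2]$ is a centered density $p$ with variance less than $B^2$ such that, for some $\kappa\ge1$,
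$$\kappa^{-1}|u|^\gamma\le h^2(u):=\int\big(\sqrt{p(z-u)}-\sqrt{p(z)}\big)^2dz\le\kappa|u|^\gamma,\qquad|u|\le1.\tag{5}$$
A density stands for i.i.d. errors with that density. For $\gamma<2$, we call $x_0$ a *singular point* if
$$p(x_0\pm u)=(a_\pm+o(1))u^{\gamma-1}\qquad\text{as }u\downarrow0,$$
where $a_++a_->0$, and $a_+\ne a_-$ if $\gamma=1$.

Up to centering and scaling, densities with finite variance and finite Fisher information have order 2. Uniform, exponential and finite-variance Pareto densities have order 1, and Gamma densities of shape $\gamma<2$ have order $\gamma$. These irregular examples all have a singular point (Ibragimov and Has'minskii, 1981, Chapters V and VI).

Put
$$r_1=\frac{2s}{(2+\gamma)s+1},\qquad r_2=\min\Big\{r_1,\ \frac{(4+\gamma)s}{(1+\gamma)(4s+1)}\Big\}.$$

**Theorem 3.** *For every $s>0$ and every density $p$ of order $\gamma$, the rate of testing over $\{p\}$ is $n^{-\min\{s,r_1,1/2\}}$.*

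For $\gamma=1$ the exponent is $s$ if $s\le1/3$, then $2s/(3s+1)$ if $1/3\le s\le1$, and $1/2$ if $s\ge1$.

For Gaussian errors and $s\le1/4$ the rate is $n^{-s}$. In that case the lower bound uses a symmetric null law. It thus answers the question of Durot and Rozenholc for tests that keep their level under all symmetric errors.

**Theorem 4.** *Let $\mathcal P(\gamma,\kappa)$ be the set of centered densities on $[-B,B]$ that satisfy (5), with $\kappa$ large enough in terms of $\gamma$ and $B$. If $r_2\ne1/2$, the rate of testing over $\mathcal P(\gamma,\kappa)$ is $n^{-\min\{s,r_2,1/2\}}$. If $r_2=1/2$, then $n^{-1/2}$ is a lower bound, and tests of level $\alpha$ detect $n^{-r}$ for every $r<1/2$.*

The exponents in Theorems 3 and 4 differ exactly when
$$1<\gamma<2\qquad\text{and}\qquad\frac1\gamma<s<\frac{1+\gamma}{4-2\gamma}.$$
The reason is that roughness spread over an interval cannot be learned at scales below $n^{-1/(1+\gamma)}$.

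For adaptation, put
$$\rho_n(r,\lambda)=\max\big\{n^{-s},\ (\sqrt\lambda/n)^r,\ \sqrt{\lambda/n}\big\}.$$

**Theorem 5.** *The test $\varphi^*$ has level $\alpha$. For all $s,R,L$ it detects:*

1. *$\rho_n(2s/(4s+1),\log\log n)$ over all independent centered errors with variances at most $B^2$;*
2. *$\rho_n(r_2,\log\log n)$ for each density of order $\gamma<2$ that has bounded support or a singular point;*
3. *$\rho_n(r_1,\log n)$ for each density of order $\gamma<2$ that has a singular point.*

*In parts 2 and 3, an exponent equal to $1/2$ must be replaced by any smaller one.*

Part 1 gives the adaptive rate of Durot and Rozenholc with two moments and without symmetry. By part 2, the same test detects $\sqrt{\log\log n/n}$ for every $s>1$ under the Pareto errors of their simulations. We do not claim that the logarithmic factors in parts 2 and 3 are optimal.

All three theorems remain true with $\|F\|_2$ in place of $\|f\|/\sqrt n$. Indeed the two differ by $O(n^{-\min(s,1)})$ on $\mathcal H$, and they are comparable for the functions used in the lower bounds.

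## 6. Proofs

Each lemma appears where it is first used, and their proofs are collected in Section 6.7. The constants $c,C>0$ may change from line to line. They never depend on $n$, $F$, $\tau$, $A$ or $K$. Over $\mathcal P(\gamma,\kappa)$ they do not depend on $p$.

### 6.1. Proof of Theorem 1

Consider one direction. Conditioning on the auxiliary randomness and on $(y_i)_{i\notin\mathcal T}$, we may take $g$ nonrandom. Let $y'$ be independent of $y$, with independent components, where $y_i'=0$ if $y_i$ is symmetric and $y_i'$ is a copy of $y_i$ otherwise. The components of $y-y'$ are independent and symmetric. Hoeffding's inequality, given their absolute values, yields
$$P\big(\langle g,y-y'\rangle>x\|g\times(y-y')\|\big)\le e^{-x^2/2}.$$

With probability at least $1/2$, independently of $y$, both $|\langle g,y'\rangle|$ and $\|g\times y'\|$ are at most $2B\|g\|$. Together with (1), this implies the event displayed above. Hence (1) has probability at most $2e^{-x^2/2}=\alpha_g$. Sum over the directions. ∎

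### 6.2. Proof of Theorem 2

Write $\Pi=\Pi_m=\Pi^0+\Delta$, where $\Delta$ is the diagonal part, so that $0\le\Delta_{ii}\le1/m$. Put
$$Q=\|\Pi f\|^2,\qquad V=nv/m,\qquad \delta=(\mu-b\mathbf 1-f)\times\mathbf 1_{\mathcal E}.$$
Let $X_i=(1-w_i)y_i$ and $Z_i=(1+w_i)\psi(y_i)$. The pairs $(X_i,Z_i)$ are independent, with means $(f_i,\mu_i)$, and $EX_i^2\le2(B^2+L^2)$, $EZ_i^2=2v_i$. Since $X_iZ_i=0$, the statistic is $U=\langle g,y\rangle=X^T\Pi^0Z$.

As $\Pi\mathbf 1=0$,
$$EU=Q+f^T\Pi^0\delta-f^T\Delta f-bf^T\Delta\mathbf 1.$$
All cells but the last have $m$ elements, so $|f^T\Delta\mathbf 1|\le|\langle f,\mathbf 1_{\mathcal E}\rangle|/m+L$. Under (4) with $C\ge1$ we also have
$$\|\Pi^0f\|\le2\sqrt Q,\qquad\|\Pi\mu\|\le2\sqrt Q,\qquad\|\Pi^0\mu\|\le2\sqrt Q+\sqrt V.$$
It follows that $EU\ge Q/2$ if the constant in (4) is large.

Next,
$$U-EU=(X-f)^T\Pi^0\mu+f^T\Pi^0(Z-\mu)+(X-f)^T\Pi^0(Z-\mu).$$
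The last term has second moment at most $2\sum_{i,j}\Pi_{ij}^2EX_i^2EZ_j^2$, and $\sum_i\Pi_{ij}^2=\Pi_{jj}$. Thus, with $C'=C'(B,L)$,
$$\operatorname{var}U\le C'\big(Q+Q\max_{i\in\mathcal E}v_i+V\big).$$

Finally, $E\|g\|^2\le4E\|\Pi Z\|^2\le16Q+8V$. Since $g_i$ is independent of $y_i$, the right side of (1) has second moment at most $C'x^2(Q+V)$. Under (4), this bound and $\operatorname{var}U$ are arbitrarily small multiples of $Q^2$ when $C$ is large. The inequalities of Chebyshev and Markov finish the proof. ∎

### 6.3. From scores to rates

Call $\psi$ *$\tau$-calibrated* with constant $C_0$ if some positive multiple of it satisfies, for some $b$ with $b^2\le C_0\tau^{2-\gamma}$ and all $i\in\mathcal E$,
$$|E\psi(y_i)-b-f_i|\le C_0\min(|f_i|,f_i^2/\tau),\qquad E\psi^2(y_i)\le C_0\tau^{2-\gamma}(1+|f_i|/\tau)^\gamma.\tag{6}$$
The expectations are conditional on the odd observations. A positive multiple does not affect (1).

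**Proposition 1.** *Let $0<\gamma\le2$, $\nu>0$, and let $r\ne1/2$ satisfy*
$$0<r\le\min\Big\{r_1,\ \frac{s(2+\nu(2-\gamma))}{4s+1}\Big\}.\tag{7}$$
*Let $\mathcal P$ be a set of laws of independent centered errors with variances at most $B^2$, and let $(\psi_\tau)$ be scores. Assume that for each $\beta>0$ there are $C_0,K_0$ such that, for large $n$ and throughout $\mathcal H\times\mathcal P$, the score $\psi_\tau$ is $\tau$-calibrated with constant $C_0$ with probability at least $1-\beta$ whenever*
$$K_0\max(n^{-\nu},\|f\|/\sqrt n)\le\tau\le1/K_0.\tag{8}$$
*Consider a multi-test containing the basic directions and all $g(m,\psi_\tau)$.*

*(a) If the weights of the $g(m,\psi_\tau)$ are at least $e^{-C\lambda}$, with $1\le\lambda\le\log n$, it detects $\rho_n(r,\lambda)$.*

*(b) For suitable weights of these directions, with sum $\alpha/2$, it detects $\rho_n(r,1)$.*

Put $T(t)=\sum_if_i^2\mathbf 1_{\{|f_i|\ge t\}}$. We need a localized form of the known fact that step functions capture a fixed share of a smooth signal (Ingster and Suslina, 2003, Proposition 2.16).

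**Lemma 1.** *There is $c_0=c_0(s,R,L)>0$ such that, if $F\in\mathcal H$, $0<t\le L$ and $1\le m\le c_0nt^{1/s}$, then*
$$\|\Pi_mf\|^2+\langle f,\mathbf 1_{\mathcal E}\rangle^2/|\mathcal E|\ge c_0T(t).$$
*If also $T(t)>0$, then $f$ has constant sign and $|f_i|\ge t/2$ on a run of at least $c_0nt^{1/s}$ indices.*

*Proof of Proposition 1.* Let $\rho_n=\rho_n(r,\lambda)$, with $\lambda=1$ in case (b), and suppose $\rho:=\|f\|/\sqrt n\ge A\rho_n$. We show that the power is at least $1-2\beta$.

*Step 1: the basic directions.* By the inequalities of Chebyshev and Markov, a direction $g$ satisfies (1) with conditional probability at least $1-\beta$ as soon as
$$\langle g,f\rangle\ge Cx\|g\|>0.\tag{9}$$
Put $u_n=(\log^2n/n)^{s/(2s+1)}$. If $T(u_n)>0$, Lemma 1 gives a run $I$ with $|\langle f,\mathbf 1_I\rangle|\ge c|I|^{1/2}\log n$, and (9) holds for large $n$. We may therefore assume
$$\max_i|f_i|<u_n,\qquad|\langle f,\mathbf 1_{\mathcal E}\rangle|\le C\sqrt n.$$

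*Step 2: a sufficient condition.* Put $\bar r=\min(r,1/2)$ and
$$\delta=1-2\gamma r_1+\frac{\gamma s}{2s+1}=\frac{(2s+1-\gamma s)^2}{(2s+1)(2s+1+\gamma s)}>0.$$
Let $\tau\ge n^{-\bar r}$ satisfy (8). When $\psi_\tau$ is calibrated, Theorem 2 applies with $v=C\tau^{2-\gamma}$, and
$$\max_{i\in\mathcal E}v_i\le C(1+\tau^{2-2\gamma}u_n^\gamma)\le C(1+n^{1-2\bar r-\delta}\log^2n).$$
For $t\le u_n$, let $m$ be the largest power of two not exceeding $c_0nt^{1/s}$. By Lemma 1, it is enough to find such $t$ and $\tau$ with
$$T(t)\ge C\Big\{\sum_i\min\Big(f_i^2,\frac{f_i^4}{\tau^2}\Big)+\frac{\|f\|^2}{nt^{1/s}}+n^{1-2\bar r-\delta}\log^2n+x^2+x\tau^{1-\gamma/2}t^{-1/(2s)}\Big\}.\tag{10}$$
Since $T(t)\le\|f\|^2$, this inequality also ensures that $m\ge1$.

Put $\theta=1/r-2$. For $n^{-r}\le t\le1$ we have $n^{-\nu}\le t^{\nu/r}$, so (7) gives
$$\max(t,n^{-\nu})^{1-\gamma/2}\,t^{-1/(2s)}\le t^{-\theta}.\tag{11}$$

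*Step 3: the case $r<1/2$.* Fix $0<\eta<\min(\delta,1-2r,1/s)$; then $\eta<\theta/2$. Let $N(u)$ be the number of $i$ with $|f_i|\ge u$. Choose $t$ to maximize $t^{2+\eta}N(t)$, and put $\Theta=t^2N(t)\le T(t)$. Then $N(u)\le\Theta t^\eta u^{-2-\eta}$ for all $u>0$.

Split the integral $\|f\|^2=\int_0^\infty2uN(u)\,du$ at $\rho/2$, and integrate $4\min(u,u^3/\tau^2)N(u)$ over $(0,\infty)$. This gives
$$\|f\|^2\le C\Theta(t/\rho)^\eta,\qquad\sum_i\min(f_i^2,f_i^4/\tau^2)\le C\Theta(t/\tau)^\eta.\tag{12}$$
As $\Theta\le nt^2$, the first bound implies $t\ge c\rho$, so $t\ge\rho_n$ for large $A$.

Let $\tau$ be $K\max(t,n^{-\nu})$ rounded up to a power of two. It satisfies (8) if $K$ and then $n$ are large. By (12), the first two terms in the braces of (10) are at most $C\Theta K^{-\eta}$ and $C\Theta A^{-1/s}$.

In case (b), take weights proportional to
$$\exp\big(-|\log(m/m_*)|-|\log(\tau/\tau_*)|\big),\qquad m_*=n\rho_n^{1/s},\quad\tau_*=\max(\rho_n,n^{-\nu}).$$
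In both cases the chosen pair has $x^2\le C(\lambda+\log(Kt/\rho_n))$.

By (12), $\Theta\ge cA^2n\rho_n^{2+\eta}t^{-\eta}$. In particular $\Theta\ge cn^{1-2r-\eta}$, so the third and fourth terms of (10) are $o(\Theta)$. Since $n\rho_n^{2+\theta}\ge\sqrt\lambda$, we also have
$$\Theta\ge cA^2\sqrt\lambda\,t^{-\theta}(t/\rho_n)^{\theta/2}.$$
By (11), the fifth term is at most $CKxt^{-\theta}\le CK^2\Theta/A^2$. So (10) holds on taking $K$, then $A$, then $n$ large.

*Step 4: the case $r>1/2$.* Now $\theta<0$, $s>1/2$ and $\|f\|^2\ge A^2\lambda$. Fix $\eta>0$ so small that
$$n^{2\eta}\max(u_n,n^{-\nu},u_n^{|\theta|})\to0.$$
Put $t_j=n^{j\eta-1/2}$, so that $T(t_0)\ge\|f\|^2-1\ge\|f\|^2/2$. For $K\ge2$, let $j$ be the first index with $T(t_{j+1})\le T(t_j)/K$. Put $t=t_j$ and $\Theta=T(t)$. Then $t\le u_n$, $j\le1/\eta$ and
$$\tfrac12K^{-1/\eta}\|f\|^2\le\Theta\le2nt_{j+1}^2.$$

Let $\tau$ be $n^{2\eta}\max(t,n^{-\nu})$ rounded up to a power of two. By the last display it satisfies (8) for large $n$. The first term of (10) is at most
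$$T(t_{j+1})+n^{-2\eta}\|f\|^2\le2\Theta/K$$
for large $n$. The second is $o(\Theta)$ because $s>1/2$. The third is $o(1)$, and the fifth is $o(x)$ by (11).

The pair $(m,\tau)$ belongs to a nonrandom list of at most $1+1/\eta$ pairs. In case (b), give half of the available weight equally to these pairs. In both cases $x^2\le C\lambda$. Again (10) holds on taking $K$, then $A$, then $n$ large. ∎

### 6.4. Proof of Theorem 5 and of the upper bounds in Theorems 3 and 4

The identity is $\tau$-calibrated with $\gamma=2$ and $b=0$ for all centered errors with variances at most $B^2$. Proposition 1 then gives part 1 of Theorem 5 and the upper bounds for $\gamma=2$.

In the rest of this subsection $p$ has order $\gamma<2$. Put $p_\tau=p*k_\tau$ and $\Psi_\tau=\tau^2p_\tau''/p_\tau$, and let $h_\tau$ be defined as in (5) for $p_\tau$. The bounds on $k$ give
$$|\Psi_\tau|\le1,\qquad|\hat\Psi_\tau|\le1,\qquad p_\tau(\cdot-u)\le e^{|u|/\tau}p_\tau.$$

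**Lemma 2.** *The following hold for all sufficiently small $\tau>0$.*

*(a) $h(u)-C\tau^{\gamma/2}\le h_\tau(u)\le h(u)$ for all $u$.*

*(b) $\tau^{2j}\int(p_\tau^{(j)})^2/p_\tau\le C\tau^\gamma$ for $j=1,2,3$.*

*(c) $\int_S\Psi_\tau^2p_\tau\ge c\tau^\gamma$ if $S$ contains all points within distance 1 of the support of $p$. If $x_0$ is a singular point, there is $a=a(p)$ such that the same holds whenever $S\supset[x_0-a\tau,x_0+a\tau]$.*

**Lemma 3.** *If $|\Psi|\le1$, $\int\Psi^2p_\tau\le C_1\tau^\gamma$ and $\int\Psi\Psi_\tau p_\tau\ge\tau^\gamma/C_1$, then $(\Psi*k_\tau)'$ is $\tau$-calibrated for small $\tau$, with a constant depending only on $C_1,\gamma,\kappa$.*

**Lemma 4.** *For small $\tau$ and every interval $S$ of length $|S|$,*
$$E\int_S(\hat\Psi_\tau-\Psi_\tau)^2p_\tau\le C\tau^\gamma\Big(\frac{|S|}{n\tau^{1+\gamma}}+\frac{\|f\|^2}{n\tau^2}\Big).$$

The minimum in (7) equals $r_1$ for $\nu=1/\gamma$, and $r_2$ for $\nu=1/(1+\gamma)$.

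*Known density.* By Lemmas 2 and 3, $(\Psi_\tau*k_\tau)'$ is $\tau$-calibrated. Proposition 1(b) with $\nu=1/\gamma$ gives the upper bound of Theorem 3 when $r_1\ne1/2$.

*Unknown density.* Let $S$ be as in Lemma 2(c). If the bracket in Lemma 4 is small enough, then with probability at least $1-\beta$
$$\int_S(\hat\Psi_\tau-\Psi_\tau)^2p_\tau\le\frac14\int_S\Psi_\tau^2p_\tau.$$
On this event Lemma 3 applies to $\hat\Psi_\tau\mathbf 1_S$, so $\hat\psi_{\tau,S}$ is $\tau$-calibrated.

For a fixed bounded $S$, the bracket is small under (8) with $\nu=1/(1+\gamma)$ and large $K_0$. Proposition 1 gives the upper bound of Theorem 4, with $S=[-B-1,B+1]$, and part 2 of Theorem 5.

Around a singular point, the third group of $\varphi^*$ contains a suitable $S$ with $|S|\le C\tau$. The bracket is then small under (8) with $\nu=1/\gamma$, which gives part 3 of Theorem 5. If an exponent equals $1/2$, apply Proposition 1 with any smaller $r$.

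*Known density and $r_1=1/2$.* Here $s=1/(2-\gamma)$, and we take an estimator of $f$ as direction. Its analysis is a standard Hellinger argument; compare Birgé (1983).

Let $\tau=n^{-1/2}$ and $m=\lceil\tau^{-\gamma}\rceil$, without rounding to powers of two, so that $(m/n)^s\le C\tau$. Cut $\{1,\dots,n\}$ into runs of $m$ to $2m$ indices. On a run starting at $i_0$, consider the finitely many vectors
$$q_i=\tau\sum_{l=0}^dz_l\Big(\frac{i-i_0}m\Big)^l,\qquad z\in\mathbb Z^{d+1},\quad\max_i|q_i|\le L+1.$$
By Taylor's formula one of them, $q^*$, satisfies $\max_i|q_i^*-f_i|\le C\tau$. Add independent noise with density $k_\tau$ to the odd observations of the run. Let $\hat q$ maximize their likelihood under the densities $p_\tau(\cdot-q_i)$.

If $q-q^*$ has coefficient vector $z$, then $|q_i-q_i^*|\ge c\tau\|z\|$ for at least $cm$ odd $i$, by equivalence of norms on polynomials of degree $d$. The function $h$ is continuous and positive away from zero. So Lemma 2(a) gives $h_\tau^2(u)\ge c|u|^\gamma$ for $C\tau\le|u|\le2L+2$. If the signal were $q^*$, the probability of $\hat q=q$ would be at most the Hellinger affinity, and hence at most $C\exp(-c\|z\|^\gamma)$.

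For $|u|\le C\tau$, the $\chi^2$ divergence of $p_\tau(\cdot-u)$ from $p_\tau$ is at most $Ch_\tau^2(u)\le C/m$, because the density ratio is bounded. The likelihood ratio of $f$ to $q^*$ on the run therefore has bounded second moment. By Cauchy–Schwarz, a bound $C\exp(-c\|z\|^\gamma)$ holds under $f$ too. Summing over $z$ and over the runs, the resulting estimator satisfies $E\|\hat f-f\|^2\le Cn\tau^2=C$.

Take $g=\hat f\times\mathbf 1_{\mathcal E}$ with weight $\alpha/2$. Since $s>1/2$, we have $|f_{i+1}-f_i|\le Cn^{-1/2}$, and so $\|f\times\mathbf 1_{\mathcal E}\|\ge\|f\|/2-C$. Moreover $\langle g,f\rangle\ge\|g\|(\|g\|-\|\hat f-f\|)$. Thus (9) holds with probability at least $1-\beta$ once $\|f\|$ exceeds a large constant. ∎

### 6.5. Proof of the lower bound in Theorem 3

It suffices to find a prior on the alternatives whose mixture is close in total variation to a mixture of laws in $\mathcal N$.

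Choose a bounded Lipschitz function $\omega$ with $\int\omega p=0$ and $\int z\omega(z)p(z)\,dz=1$, for example an affine function of $\arctan$. For small $|u|$,
$$q_u(z)=p(z-u)\big(1-u\,\omega(z-u)\big)$$
is a centered density with variance at most $B^2$. Products of such densities belong to $\mathcal N$.

*The bound $n^{-1/2}$.* Take $F\equiv u=a/\sqrt n$. The $\chi^2$ divergence of $q_u^{\otimes n}$ from the law of $y$ is at most $e^{Ca^2}-1$.

*The bound $n^{-s}$.* For small $a$, every vector with entries $\pm an^{-s}$ is interpolated by a sum of disjoint smooth bumps in $\mathcal H$. With independent fair signs, the $y_i$ are i.i.d. and centered, with variance at most $B^2$ for large $n$. The mixture itself belongs to $\mathcal N$. Its components are symmetric if $p$ is.

*The bound $n^{-r_1}$ when $r_1<s$.* Let $G\ne0$ be smooth and supported in $[0,1]$, with $|G|\le1$ and $G(1-u)=-G(u)$. For $0<r<s$ and independent fair signs $\zeta_b$, put
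$$\rho=an^{-r},\qquad m=\lceil n^{1-r/s}\rceil,\qquad F(u)=\rho\sum_{b=0}^{\lfloor n/m\rfloor-1}\zeta_b\,G(nu/m-b).\tag{13}$$
Then $F\in\mathcal H(c\rho)$ for small $a$ and large $n$. On each block of $m$ indices, $f=\pm z$ with $z_i=\rho G(i/m)$.

Take $r=r_1$. Then $nm\rho^{2+\gamma}\le2a^{2+\gamma}$, and in particular $m\rho^2\le1$. On one block, consider the densities
$$P_\pm=\prod_ip(y_i\mp z_i),\qquad Q_\pm=\prod_iq_{\pm z_i}(y_i),$$
and their averages $\bar P$ and $\bar Q$. With $Y=\sum_iz_i\omega(y_i)$,
$$Q_\pm=P_\pm(1\mp Y+R_\pm),\qquad\int R_\pm^2P_\pm\le C(m\rho^2)^2.$$
To see this, expand $\prod_i(1\mp z_i\omega(y_i\mp z_i))$. Its terms are orthogonal under $P_\pm$, and those of degree at least two have total second moment at most $C(m\rho^2)^2$. Replacing $\omega(y_i\mp z_i)$ by $\omega(y_i)$ changes the linear part by at most $Cm\rho^2$. It follows that
$$\int\frac{(\bar Q-\bar P)^2}{\bar P}\le2\int Y^2\big(\sqrt{P_+}-\sqrt{P_-}\big)^2+C(m\rho^2)^2.$$

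Expand $Y^2$. Since $\int(\sqrt{P_+}-\sqrt{P_-})^2\le\sum_ih^2(2z_i)$, the diagonal terms contribute at most $Cm\rho^2\cdot m\rho^\gamma$.

For $i\ne j$, integrate $\omega(y_i)\omega(y_j)$ separately against $P_+$, $P_-$ and $\sqrt{P_+P_-}$. Each integral is a product of numbers in $[0,1]$ and of two factors
$$\int\omega\sqrt{p(\cdot-u)\,p(\cdot-u')},\qquad|u|,|u'|\le\rho.$$
Because $\int\omega p=0$, each such factor is at most $C(h(u)+h(u'))\le C\rho^{\gamma/2}$ in absolute value. The off-diagonal terms therefore contribute at most $Cm^2\rho^{2+\gamma}$ as well.

The blocks are independent, and the leftover indices have density $p$ under both mixtures. The total $\chi^2$ divergence is thus at most $\exp(Cnm\rho^{2+\gamma})-1$, which is small for small $a$. ∎

### 6.6. Proof of the lower bound in Theorem 4

Let $\phi$ be an even density supported in $[-B/4,B/4]$ and positive on $[-B/8,B/8]$, with $\sqrt\phi$ smooth. Let $W$ be a compactly supported $C^1$ orthonormal wavelet with two vanishing moments (Daubechies, 1992). For $\gamma<2$ and $\xi_{jl}\in[-1,1]$, put
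$$\phi_\xi=\phi+c_1\sum_{j\ge0}\sum_l2^{-j\gamma/2}\xi_{jl}W(2^j\cdot-l),\qquad p_\xi=\tfrac12\phi(\cdot+B/2)+\tfrac12\phi_\xi(\cdot-B/2).$$
The sum is restricted to the terms supported in $[-B/8,B/8]$, and $c_1>0$ is so small that $\phi/2\le\phi_\xi\le2\phi$.

**Lemma 5.** *For large $\kappa$, $p_\xi\in\mathcal P(\gamma,\kappa)$ for every choice of signs $\xi_{jl}=\pm1$.*

Also $\phi\in\mathcal P(2,\kappa)$ for large $\kappa$. The class is therefore nonempty, and the lower bound of Theorem 3 applies. It remains to treat the case
$$r=\frac{(4+\gamma)s}{(1+\gamma)(4s+1)}<\min\{s,r_1,1/2\},$$
which forces $1<\gamma<2$. Draw $F$ from (13) and let the $\xi_{jl}$ be independent fair signs. Let $\mathbb P$ be the resulting law of $y$. For large $n$, the observations from the first component of $p_\xi$ are exactly the negative ones.

*A null mixture.* Reflect each negative observation about $-B/2$, and let $\mathbb Q$ be the law of the new vector. Given $(\zeta,\xi)$, its components are independent and bounded by $B$, with means
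$$\tfrac12(-B/2-f_i)+\tfrac12(B/2+f_i)=0.$$
So $\mathbb Q$ is a mixture of laws in $\mathcal N$.

Define a third law $\mathbb S$ as follows. The vector $y^+$ of positive parts has the same law as under $\mathbb P$. Given $y^+$, the negative observations are independent, with densities
$$\tfrac12\phi(\cdot+B/2-f_i)+\tfrac12\phi(\cdot+B/2+f_i).$$
These densities do not depend on $\zeta$. Since $\mathbb S$ is invariant under the reflection, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most twice that between $\mathbb P$ and $\mathbb S$.

Reveal $y^+$ first, and then the negative observations one at a time. Under $\mathbb P$, a negative observation $y_i$ in block $b$ has a conditional density that mixes the same two translates of $\phi$. The weights are $(1\pm M_i)/2$, where $M_i$ is the conditional mean of $\zeta_b$ given what has been revealed. The $\chi^2$ divergence from the even mixture is at most $C\rho^2M_i^2$. The chain rule for Kullback–Leibler divergence and Jensen's inequality give
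$$\mathrm{KL}(\mathbb P,\mathbb S)\le Cn\rho^2\max_bE\big(E[\zeta_b\mid y,(\zeta_{b'})_{b'\ne b}]^2\big).\tag{14}$$

*The information on one sign.* If a fair sign $\zeta$ selects one of two densities $P_\pm$ for an observation $X$, then
$$E\big(E[\zeta\mid X]^2\big)=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2.\tag{15}$$

Let $\pi$ be the joint density of $\varepsilon$, averaged over $\xi$. By linearity, the conditional density of $\varepsilon_1$ given the other errors is $p_{\bar\xi}$, where $\bar\xi=E[\xi\mid\varepsilon_2,\dots,\varepsilon_n]$. Conditioning also on all signs other than $\xi_{jl}$ and using (15), we get
$$E\bar\xi_{jl}^2\le\min(1,Cn2^{-j(1+\gamma)}).$$
The Fisher information for location satisfies $I(p_{\bar\xi})\le C+C\|(\phi_{\bar\xi}-\phi)'\|_2^2$. By Minkowski's inequality,
$$EI(p_{\bar\xi})\le C\Big(\sum_{j\ge0}2^{j(1-\gamma/2)}\min\big(1,\sqrt n\,2^{-j(1+\gamma)/2}\big)\Big)^2\le Cn^{(2-\gamma)/(1+\gamma)}.$$

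Hence $\sqrt\pi$ has a square integrable gradient, and the matrix $\mathcal I=4\int\nabla\sqrt\pi\,(\nabla\sqrt\pi)^T$ has diagonal entries $EI(p_{\bar\xi})$. By exchangeability its off-diagonal entries are all equal.

Given the other signs, observing $y$ amounts to observing $\varepsilon+\zeta_bz$, where $z$ is the bump of block $b$. The antisymmetry of $G$ gives $\sum_iz_i=0$. By (15), the expectation in (14) is at most
$$z^T\mathcal Iz=(\mathcal I_{11}-\mathcal I_{12})\|z\|^2\le2\mathcal I_{11}m\rho^2.$$
Therefore
$$\mathrm{KL}(\mathbb P,\mathbb S)\le Cnm\rho^4n^{(2-\gamma)/(1+\gamma)}\le Ca^4.$$
Pinsker's inequality completes the proof. ∎

### 6.7. Proof of the lemmas

*Proof of Lemma 1.* Cut $[0,1]$ into intervals $J$ of length $\ell=1/\lceil(R/t)^{1/s}\rceil$. Then $R\ell^s\le t$, and $\ell$ is of order $t^{1/s}$.

Suppose $M_J=\sup_J|F|\ge t$. Rescaled to the unit interval, $F/M_J$ has supremum norm 1 and Hölder constant at most 1. Such functions are equicontinuous. For $d=0$ this is immediate. For $d\ge1$ their Taylor polynomials are bounded by 2, which bounds their derivatives. So $J$ contains an open interval of length $c\ell$ on which $F$ has constant sign and $|F|\ge M_J/2$. This proves the second claim.

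For small $c_0$, the cells inside that interval contain at least $cn\ell/4$ indices. The left side of the first claim is the squared norm of the vector of cell averages of $f$, and these cells contribute at least $cn\ell M_J^2/16$ to it. The interval $J$ contributes at most $2n\ell M_J^2$ to $T(t)$. Sum over $J$. ∎

*Proof of Lemma 2.* Since $h^2\le2$, we have $h^2(u)\le C|u|^\gamma$ for all $u$. Convexity of the squared Hellinger distance gives $h_\tau\le h$ and
$$\|\sqrt{p(\cdot-\tau z)}-\sqrt{p_\tau}\|_2^2\le C\tau^\gamma(1+|z|^\gamma).\tag{16}$$
With $z=0$ this proves (a).

For (b), write
$$\tau^jp_\tau^{(j)}(u)=\int\big(p(u-\tau z)-p_\tau(u)\big)k^{(j)}(z)\,dz.$$
By Cauchy–Schwarz, its square is at most $Cp_\tau(u)\int(\sqrt{p(u-\tau z)}-\sqrt{p_\tau(u)})^2k(z)\,dz$. Divide by $p_\tau(u)$, integrate, and use (16).

For (c), put $\chi=\sqrt{p_\tau}$. Taylor's formula in $L_2$ gives, for $u>0$,
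$$\big|h_\tau(u)/u-\|\chi'\|_2\big|\le u\|\chi''\|_2/2.$$
By (a) we can fix $K_1$ with $h_\tau(K_1\tau)\ge c(K_1\tau)^{\gamma/2}$. For $K_2>K_1$ it follows that
$$K_2\tau\|\chi''\|_2\ge\big(cK_1^{\gamma/2-1}-CK_2^{\gamma/2-1}\big)\tau^{\gamma/2-1}.$$
As $\gamma<2$, a large $K_2$ gives $\|\chi''\|_2^2\ge c\tau^{\gamma-4}$.

Integration by parts gives $\int\chi''\chi'^2/\chi=\frac13\int\chi'^4/\chi^2\ge0$. The boundary terms vanish because $|\chi'|\le\chi/\tau$. Hence
$$\int\Psi_\tau^2p_\tau=4\tau^4\int(\chi''+\chi'^2/\chi)^2\ge4\tau^4\|\chi''\|_2^2\ge c\tau^\gamma.$$
Inequalities of this type appear in Lions and Toscani (1995). The points at distance more than 1 from the support of $p$ carry $p_\tau$-mass at most $2e^{-1/\tau}$. This proves the first part of (c).

If $x_0$ is singular, put $q(z)=a_\pm|z|^{\gamma-1}$ for $\pm z>0$. Dominated convergence near $x_0$ and the exponential decay of $k$ elsewhere give, for $j=0,2$,
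$$\tau^{1-\gamma+j}p_\tau^{(j)}(x_0+\tau z)\to(q*k)^{(j)}(z).$$
The positive function $q*k$ is not affine. Otherwise it would be constant, while $(q*k)(z)/|z|^{\gamma-1}\to a_\pm$ as $z\to\pm\infty$. That would force $\gamma=1$ and $a_+=a_-$. By Fatou's lemma, for large $a$,
$$\liminf_{\tau\to0}\tau^{-\gamma}\int_{x_0-a\tau}^{x_0+a\tau}\Psi_\tau^2p_\tau\ge\int_{-a}^a\frac{((q*k)'')^2}{q*k}>0.\qquad∎$$

*Proof of Lemma 3.* Put $\Lambda(u)=\int\Psi\,p_\tau(\cdot-u)$ and $V(u)=\int\Psi^2p_\tau(\cdot-u)$. Then
$$V(u)\le2V(0)+2h_\tau^2(u)\le C(\tau+|u|)^\gamma.$$
By Cauchy–Schwarz and Lemma 2(b),
$$|\Lambda^{(j)}(u)|\le C\tau^{\gamma/2-j}(\tau+|u|)^{\gamma/2},\qquad j=1,2,3.$$
By assumption, $\Lambda''(0)\ge\tau^{\gamma-2}/C_1$. Let $\psi=(\Psi*k_\tau)'/\Lambda''(0)$ and $b=E\psi(\varepsilon_1)$. Then
$$E\psi(\varepsilon_1+u)-b=\frac{\Lambda'(u)-\Lambda'(0)}{\Lambda''(0)}.$$
For $|u|\le\tau$ this is $u+O(u^2/\tau)$. For $|u|>\tau$ its absolute value is at most $C\tau^{1-\gamma/2}|u|^{\gamma/2}\le C|u|$. This proves the first part of (6).

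Finally, $((\Psi*k_\tau)')^2\le\tau^{-2}\Psi^2*k_\tau$, so $E\psi^2(\varepsilon_1+u)\le C\tau^{2-2\gamma}V(u)$. This gives the second part of (6) and the bound on $b^2$. ∎

*Proof of Lemma 4.* If $|a|\le b$ and $|a'|\le b'$ with $b,b'>0$, then
$$\max(b,b')\,|a/b-a'/b'|\le|a-a'|+|b-b'|.\tag{17}$$
Put $\bar p=E\hat p_\tau$ and $\bar\Psi=\tau^2\bar p''/\bar p$. At each point, $\hat p_\tau$ and $\tau^2\hat p_\tau''$ have variance at most $C\bar p/(n\tau)$. So (17) gives
$$\bar p\,E(\hat\Psi_\tau-\bar\Psi)^2\le C/(n\tau).$$

Define the convex functional
$$D(q)=\int\frac{\tau^4(q''-p_\tau'')^2+(q-p_\tau)^2}{q+p_\tau}.$$
By (17), $\int(\bar\Psi-\Psi_\tau)^2p_\tau\le4D(\bar p)$. Also $p_\tau\le2\bar p+2(\sqrt{\bar p}-\sqrt{p_\tau})^2$, and the last square has integral at most $D(\bar p)$. The expectation in the lemma is therefore at most $C|S|/(n\tau)+CD(\bar p)$.

Now $\bar p$ is the average of $p_\tau(\cdot-f_i)$ over odd $i$. By convexity it remains to show that
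$$D(p_\tau(\cdot-u))\le Cu^2\tau^{\gamma-2}.$$
For $|u|\le\tau$, write the differences as integrals of $p_\tau'$ and $p_\tau'''$. Then use Lemma 2(b) and the fact that translates of $p_\tau$ by at most $\tau$ are comparable.

For $|u|>\tau$ and $j=0,2$, Cauchy–Schwarz gives
$$\tau^{2j}\big(p_\tau^{(j)}(\cdot-u)-p_\tau^{(j)}\big)^2\le2\big(p_\tau(\cdot-u)+p_\tau\big)\Big[\big(\sqrt{p(\cdot-u)}-\sqrt p\big)^2*k_\tau\Big].$$
Thus $D(p_\tau(\cdot-u))\le4h^2(u)\le Cu^2\tau^{\gamma-2}$. ∎

*Proof of Lemma 5.* The vanishing moments of $W$ make $p_\xi$ a centered density. The increments of $\phi_\xi-\phi$ over a distance $|u|$ are at most
$$C\sum_j2^{-j\gamma/2}\min(1,2^j|u|)\le C|u|^{\gamma/2}.$$
Since $\phi$ is bounded below where the perturbation lives, $h(u)\le C|u|^{\gamma/2}$.

For large $j$, the orthonormal wavelet coefficients of $\phi_\xi-\phi$ at level $j$ have Euclidean norm of order $2^{-j\gamma/2}$. Since $\int W=0$, we may subtract local averages in each coefficient. Cauchy–Schwarz then bounds this norm by $C$ times the $L_2$ modulus of continuity of $\phi_\xi-\phi$ at $C2^{-j}$. As $\phi$ is smooth and $p_\xi$ is bounded, $\sup_{0\le u\le t}h(u)\ge ct^{\gamma/2}$ for small $t$.

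The function $h$ is subadditive. So, for an integer $K$ and small $u>0$,
$$c(Ku)^{\gamma/2}\le Kh(u)+Cu^{\gamma/2}.$$
A large $K$ gives $h(u)\ge cu^{\gamma/2}$ for small $u$. For the remaining $u\le1$, subadditivity and the bounded support give $h(u)\ge\sqrt2/\lceil2B/u\rceil$. All constants are uniform in $\xi$. ∎

## References

1. R. R. Bahadur and L. J. Savage (1956), *The nonexistence of certain statistical procedures in nonparametric problems*, Ann. Math. Statist., **27**, 1115–1122.
2. Y. Baraud, S. Huet, and B. Laurent (2003), *Adaptive tests of linear hypotheses by model selection*, Ann. Statist., **31**, 225–251.
3. L. Birgé (1983), *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete, **65**, 181–237.
4. D. R. Cox (1975), *A note on data-splitting for the evaluation of significance levels*, Biometrika, **62**, 441–444.
5. I. Daubechies (1992), *Ten Lectures on Wavelets*, SIAM, Philadelphia.
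6. C. Durot and Y. Rozenholc (2006), *An adaptive test for zero mean*, Math. Methods Statist., **15**, 26–60.
7. G. Gayraud and C. Pouet (2005), *Adaptive minimax testing in the discrete regression scheme*, Probab. Theory Related Fields, **133**, 531–558.
8. E. Guerre and P. Lavergne (2002), *Optimal minimax rates for nonparametric specification testing in regression models*, Econometric Theory, **18**, 1139–1171.
9. S. Gupta, J. C. H. Lee, E. Price, and P. Valiant (2022), *Finite-sample maximum likelihood estimation of location*, Adv. Neural Inf. Process. Syst., **35**.
10. J. L. Horowitz and V. G. Spokoiny (2001), *An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative*, Econometrica, **69**, 599–631.
11. I. A. Ibragimov and R. Z. Has'minskii (1981), *Statistical Estimation: Asymptotic Theory*, Springer, New York.
12. Yu. I. Ingster (1993), *Asymptotically minimax hypothesis testing for nonparametric alternatives. I*, Math. Methods Statist., **2**, 85–114.
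13. Yu. I. Ingster and I. A. Suslina (2003), *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, New York.
14. M. Jirak, A. Meister, and M. Reiß (2014), *Adaptive function estimation in nonparametric regression with one-sided errors*, Ann. Statist., **42**, 1970–2002.
15. I. Kim and A. Ramdas (2024), *Dimension-agnostic inference using cross U-statistics*, Bernoulli, **30**, 683–711.
16. D. Lim, W. Wang, and Y. Zhang (2024), *A conditional linear combination test with many weak instruments*, J. Econometrics, **238**; arXiv:2207.11137.
17. P.-L. Lions and G. Toscani (1995), *A strengthened central limit theorem for smooth densities*, J. Funct. Anal., **129**, 148–167.
18. A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth (2024), *The projected covariance measure for assumption-lean variable significance testing*, Ann. Statist., **52**; arXiv:2211.02039.
19. A. Rohde (2008), *Adaptive goodness-of-fit tests based on signed ranks*, Ann. Statist., **36**, 1346–1374.
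20. S. Sang, S.-B. Lin, and X. Zhu (2026), *Spectral regularization for regression specification testing*, arXiv:2611.41238.
21. V. G. Spokoiny (1996), *Adaptive hypothesis testing using wavelets*, Ann. Statist., **24**, 2477–2498.
22. C. J. Stone (1975), *Adaptive maximum likelihood estimators of a location parameter*, Ann. Statist., **3**, 267–284.
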